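# Strong Duality of Two-Layer ReLU Networks via a Single Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Ergen and Pilanci showed that minimum norm interpolation by a two-layer ReLU network has no duality gap once the width reaches a threshold of at most $n+1$, where $n$ is the number of samples. We give a short proof from first principles. Earlier proofs use one theorem to close the gap and another to bound the width. Here both conclusions come from one nearest point argument, by induction on the dimension. The only tool from analysis is that a continuous function on a compact set attains its extrema. The proof gives the sharp threshold $n$, and it also covers biases and vector outputs.

## 1. Introduction

Training a two-layer ReLU network with weight decay is a non-convex problem, yet its optimal value is that of a convex program with one variable per sample. For interpolation, this is the main theorem of Ergen and Pilanci (2021, Theorem 1). The theorem identifies the dual program, shows that $n+1$ neurons suffice to reach its value, and locates optimal neurons at the active dual constraints. Their results on linear splines, closed-form solutions and cutting planes all rest on it.

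In this paper, we prove the theorem without using any theorem of convex analysis.

### 1.1 Related work

Ergen and Pilanci (2021) pass to infinitely wide networks described by Radon measures, following Bach (2017). They then apply several duality and optimality theorems of semi-infinite programming (Goberna and López, 1998), and return to finite width through Carathéodory's theorem (Rosset et al., 2007). Duality over measures is also the starting point of the recent sparsity analysis of Del Grande et al. (2026).

The simplest earlier proof that we know is the gauge argument of Pilanci and Ergen (2020, Section 2.1), an instance of atomic norm duality (Chandrasekaran et al., 2012). It identifies the optimal cost with the gauge of the convex hull of the signed neuron outputs. Carathéodory's theorem shows that this hull is compact and bounds the width. Polar duality, which rests on the separation theorem, then gives the dual value.

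The bound of $n$ atoms is also known. It goes back to work of Zuhovickii and of Fisher and Jerome on measures, reviewed by Boyer et al. (2019). For networks, see Haeffele and Vidal (2015, Proposition 11) and the pruning procedure of Mishkin and Pilanci (2023).

The closest precedent for our method is the proof of the colorful Carathéodory theorem by Bárány (1982). From it we borrow the plan of choosing a simplex nearest to the target, freeing a vertex, and inserting a better one. The algorithm of Wolfe (1976) makes the same exchange, and Haeffele and Vidal (2015) use an idle neuron to certify global optimality. These arguments free a vertex or neuron by reasoning about linear or affine dependence, directly or through Carathéodory's theorem. In our argument, the induction hypothesis frees it. We have not seen this arrangement in print, although it may be folklore.

### 1.2 Our contributions

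- We give a complete proof of the duality theorem in which the zero gap and the width bound come from a single argument (Lemma 1 and Theorem 1).
- We show by an example that the threshold $n$ cannot be lowered for ReLU networks (Proposition 1).
- We apply the same proof to biases and vector outputs (Corollaries 1 and 2).

### 1.3 Overview of our results

Take the dual optimal value as a budget, and consider the network with $n+1$ neurons that spends this budget and comes closest to the labels. Suppose that its residual is nonzero. Then its neurons, suitably signed, all have the same correlation with the residual, so they lie in a hyperplane. By induction on the dimension, $n$ of them give the same output. The definition of the dual value supplies a neuron with larger correlation, and placing it in the free slot improves the fit. Hence the residual is zero.

This is the usual nearest point proof of the separation theorem, carried out at fixed width, with one inductive step added. That step replaces the rest of the gauge argument: the proof of Carathéodory's theorem by eliminating affine dependencies, the compactness of the convex hull, and the passage through its gauge. If the classical theorems are taken for granted, the gauge argument is brief too. Our saving is in the complete proof.

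**Notation:** We write $(\cdot)_+$ for the entrywise positive part, $\mathcal B_2$ for the closed Euclidean unit ball in $\mathbb R^d$, and $[n]=\{1,\dots,n\}$. The all-ones vector is $\mathbf 1$, and $\boldsymbol\Pi=\mathbf I_n-\frac1n\mathbf 1\mathbf 1^T$ is the orthogonal projection onto $\mathbf 1^\perp$.

### 1.4 Organization of the paper

Section 2 sets up the problem and states the one lemma we need. Section 3 states the duality theorem, Section 4 extends it, and Section 5 concludes. All proofs are in the Appendix.

## 2. Preliminaries

Let $\mathbf A\in\mathbb R^{n\times d}$ be a data matrix and $\mathbf y\in\mathbb R^n$ a label vector. A network of width $m\ge1$ has hidden weights $\mathbf U=[\mathbf u_1,\dots,\mathbf u_m]$ and output weights $\mathbf w\in\mathbb R^m$. The training problem is

$$
P_m^*=\inf_{\mathbf U,\mathbf w}\ \|\mathbf w\|_1\quad\text{s.t.}\quad \sum_{j=1}^m w_j(\mathbf A\mathbf u_j)_+=\mathbf y,\qquad \mathbf u_j\in\mathcal B_2\ \ \forall j\in[m], \tag{1}
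$$

and we set $P^*=\inf_m P_m^*$. This is the standard rescaled form of minimum weight decay interpolation. As in the dual program and the proof of Ergen and Pilanci (2021, Theorem 1), the neurons have no biases for now. We add them in Section 4.1.

### 2.1 The rectified ellipsoid and its polar

The outputs of single neurons form the *rectified ellipsoid*

$$
\mathcal Q=\{(\mathbf A\mathbf u)_+:\mathbf u\in\mathcal B_2\}.
$$

It is a continuous image of $\mathcal B_2$, and hence compact. Its polar is $\mathcal Q^\circ=\{\mathbf v:\mathbf v^T\mathbf q\le1\ \ \forall\mathbf q\in\mathcal Q\}$. We put

$$
h(\mathbf v)=\max_{\mathbf q\in\mathcal Q}|\mathbf v^T\mathbf q|,
$$

so that $h(\mathbf v)\le 1$ exactly when both $\mathbf v$ and $-\mathbf v$ belong to $\mathcal Q^\circ$.

### 2.2 Convex mixtures

**Lemma 1.** *Let $\mathcal H\subseteq\mathbb R^n$ be an affine subspace of dimension $k$ containing a point $\mathbf y$ and a compact set $\mathcal S$. Suppose that*

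$$
\text{for every }\mathbf r\in\mathbb R^n\text{ there is }\mathbf s\in\mathcal S\text{ with }\mathbf r^T\mathbf s\ge\mathbf r^T\mathbf y. \tag{2}
$$

*Then $\mathbf y$ is a convex combination of at most $k+1$ points of $\mathcal S$.*

The statement is classical, since it combines the separation theorem with Carathéodory's theorem. We use neither to prove it. The reason for stating them together is that the combined statement carries its own induction.

## 3. Main Results

### 3.1 Convex duality

The following is Theorem 1 of Ergen and Pilanci (2021), with $n$ in place of $n+1$.

**Theorem 1.** *Suppose that $\mathbf y\ne\mathbf 0$ and that (1) is feasible for some width.*

*(a) For every $m$, the Lagrangian dual of (1) is*

$$
D^*=\max_{\mathbf v\in\mathbb R^n}\ \mathbf v^T\mathbf y\quad\text{s.t.}\quad|\mathbf v^T(\mathbf A\mathbf u)_+|\le1\ \ \forall\mathbf u\in\mathcal B_2, \tag{3}
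$$

*where the constraint can also be written as $\pm\mathbf v\in\mathcal Q^\circ$. The maximum is attained, and $P_m^*\ge D^*$.*

*(b) There is a width $m^*\le n$ such that, for every $m\ge m^*$, the infimum in (1) is attained and $P_m^*=P^*=D^*$.*

*(c) Let $(\mathbf U^*,\mathbf w^*)$ be any network attaining $P^*$, and let $\mathbf v^*$ be any dual optimum. Then*

$$
{\mathbf v^*}^T(\mathbf A\mathbf u_j^*)_+=\operatorname{sign}(w_j^*)\ \text{ whenever }w_j^*\neq0,
\qquad\text{and}\qquad
\|(\mathbf A\mathbf U^*)_+^T\mathbf v^*\|_\infty=1 .
$$

**Remark 1.** The hypotheses exclude only degenerate cases, in which the two values still agree. If $\mathbf y=\mathbf 0$, both values are zero, but the last identity in (c) fails for the dual optimum $\mathbf v^*=\mathbf 0$. If (1) is infeasible at every width, then $\mathbf y\notin\operatorname{span}\mathcal Q$. Multiples of the component of $\mathbf y$ orthogonal to that span then show that both values are $+\infty$.

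### 3.2 Sharpness of the width bound

The next result shows that no smaller threshold holds for all datasets.

**Proposition 1.** *For every $n\ge2$, there is a feasible dataset with $n$ samples on which every network attaining $P^*$ has at least $n$ neurons.*

## 4. Networks with Biases and Vector Outputs

The proof of Theorem 1 uses only that $\mathcal Q$ is a nonempty compact subset of an $n$-dimensional Euclidean space. We can therefore treat other architectures by changing $\mathcal Q$.

### 4.1 Two-layer ReLU networks with bias terms

Replace the interpolation constraint in (1) by

$$
\sum_{j=1}^m w_j(\mathbf A\mathbf u_j+b_j\mathbf 1)_++c\mathbf 1=\mathbf y, \tag{4}
$$

where the biases $b_j$ and $c$ are not penalized. The matching dual, which appears in the appendix of Ergen and Pilanci (2021), is

$$
D_b^*=\max_{\mathbf v:\ \mathbf 1^T\mathbf v=0}\ \mathbf v^T\mathbf y\quad\text{s.t.}\quad|\mathbf v^T(\mathbf A\mathbf u+b\mathbf 1)_+|\le1\ \ \forall\mathbf u\in\mathcal B_2,\ b\in\mathbb R. \tag{5}
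$$

**Corollary 1.** *Suppose that (4) is feasible. Then the optimal cost is $D_b^*$, and it is attained with at most $n-1$ hidden neurons. If $c$ is fixed at zero, the infimum is still $D_b^*$ at every width $m\ge n$. In both models, if $\mathbf y$ is not constant, Theorem 1(c) holds with the neuron outputs $(\mathbf A\mathbf u_j^*+b_j^*\mathbf 1)_+$.*

**Remark 2.** When $c=0$, the infimum need not be attained. For $\mathbf y=\mathbf 1$ it equals zero, while every interpolating network has positive cost.

### 4.2 Vector output networks

Now let the labels be $\mathbf Y\in\mathbb R^{n\times o}$ and the output weights be $\mathbf w_j\in\mathbb R^o$.

**Corollary 2.** *Whenever the problem on the left is feasible,*

$$
\min_{\substack{m,\ \mathbf u_j\in\mathcal B_2,\ \mathbf w_j\\ \sum_j(\mathbf A\mathbf u_j)_+\mathbf w_j^T=\mathbf Y}}\ \sum_{j=1}^m\|\mathbf w_j\|_2
\;=\;
\max_{\substack{\mathbf V:\ \|\mathbf V^T(\mathbf A\mathbf u)_+\|_2\le1\\ \forall\mathbf u\in\mathcal B_2}}\operatorname{trace}(\mathbf V^T\mathbf Y),
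$$

*and the minimum is attained with at most $no$ neurons.*

## 5. Concluding Remarks

We proved strong duality for two-layer ReLU networks by minimizing the training error at a fixed width and a fixed budget. The same minimization closes the gap and bounds the width, and it never requires a network with more than $n+1$ neurons. The argument establishes existence only. It does not give an efficient way to find the optimal network.

## Appendix: Proofs of the main results

### A.1 Proofs for the results in Section 2

**Proof of Lemma 1.** We use induction on $k$. By (2), $\mathcal S$ is nonempty, so for $k=0$ we have $\mathcal S=\{\mathbf y\}$.

Let $k\ge1$. The convex combinations of at most $k+1$ points of $\mathcal S$ form a compact set, being a continuous image of the product of $\mathcal S^{k+1}$ and a simplex. Let $\mathbf x$ be a point of this set nearest to $\mathbf y$, and suppose that $\mathbf r=\mathbf y-\mathbf x\ne\mathbf 0$. Then $\mathbf r^T\mathbf x<\mathbf r^T\mathbf y$.

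Write $\mathbf x$ as a convex combination, with positive weights, of a set $\mathcal T\subseteq\mathcal S$ of at most $k+1$ points. For any such $\mathcal T$,

$$
\mathbf r^T\mathbf s\le\mathbf r^T\mathbf x\qquad\text{whenever }\mathbf s\in\mathcal S\text{ and }|\mathcal T\cup\{\mathbf s\}|\le k+1. \tag{6}
$$

Indeed, $\mathbf x+t(\mathbf s-\mathbf x)$ competes with $\mathbf x$ for $0\le t\le1$. So the derivative of $\|\mathbf r-t(\mathbf s-\mathbf x)\|_2^2$ at $t=0$, which is $-2\mathbf r^T(\mathbf s-\mathbf x)$, is nonnegative.

In particular, (6) applies to every $\mathbf s\in\mathcal T$. Since $\mathbf x$ is a positively weighted average of these points, equality holds for each of them. Thus $\mathcal T$ and $\mathbf x$ lie in $\{\mathbf z\in\mathcal H:\mathbf r^T\mathbf z=\mathbf r^T\mathbf x\}$, which misses $\mathbf y$ and so has dimension $k-1$. Condition (2) holds with $(\mathcal T,\mathbf x)$ in place of $(\mathcal S,\mathbf y)$, because a maximum is at least an average. By induction, we may therefore choose $\mathcal T$ with at most $k$ points.

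Now (6) applies to every $\mathbf s\in\mathcal S$ and gives $\mathbf r^T\mathbf s\le\mathbf r^T\mathbf x<\mathbf r^T\mathbf y$, contradicting (2). Hence $\mathbf x=\mathbf y$. ∎

### A.2 Proofs for the results in Section 3

**Proof of Theorem 1.**

*(a)* With $\mathbf q_j=(\mathbf A\mathbf u_j)_+\in\mathcal Q$, the Lagrangian of (1) is

$$
\|\mathbf w\|_1+\mathbf v^T\Big(\mathbf y-\sum_jw_j\mathbf q_j\Big)=\mathbf v^T\mathbf y+\sum_j\big(|w_j|-w_j\,\mathbf v^T\mathbf q_j\big). \tag{7}
$$

If $h(\mathbf v)\le1$, every term of the last sum is nonnegative, so the infimum over networks is $\mathbf v^T\mathbf y$, attained at $\mathbf w=\mathbf 0$. If $h(\mathbf v)>1$, a single term can be sent to $-\infty$. Hence the dual is (3). For an interpolating network the left side of (7) is $\|\mathbf w\|_1$, which gives $P_m^*\ge D^*$.

By feasibility, $\mathbf y$ lies in $\mathcal L=\operatorname{span}\mathcal Q$. Thus projecting $\mathbf v$ orthogonally onto $\mathcal L$ changes neither $\mathbf v^T\mathbf y$ nor $h(\mathbf v)$. On $\mathcal L$ the function $h$ is a norm, so its unit ball is compact and the maximum in (3) is attained. By scaling,

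$$
\mathbf r^T\mathbf y\le D^*h(\mathbf r)\qquad\forall\,\mathbf r\in\mathbb R^n. \tag{8}
$$

Taking $\mathbf r=\mathbf y$ shows that $D^*>0$.

*(b), with $n+1$ neurons.* Inequality (8) is exactly condition (2) for the compact set $\mathcal S=\{\pm D^*\mathbf q:\mathbf q\in\mathcal Q\}$. Lemma 1 with $\mathcal H=\mathbb R^n$ gives

$$
\mathbf y=\sum_{j=1}^{m^*}\lambda_j\,\sigma_jD^*\mathbf q_j,\qquad \mathbf q_j\in\mathcal Q,\quad\sigma_j=\pm1,\quad\lambda_j>0,\quad\sum_j\lambda_j=1, \tag{9}
$$

with $m^*\le n+1$. This is an interpolating network with output weights $w_j=\lambda_j\sigma_jD^*$ and cost $\|\mathbf w\|_1=D^*$. By (a), it is optimal. Adding neurons with zero output weight covers every $m\ge m^*$.

*(c)* For any optimal pair we now have $\|\mathbf w^*\|_1={\mathbf v^*}^T\mathbf y$. So each nonnegative term of the last sum in (7) vanishes, which is the sign condition. Some $w_j^*$ is nonzero because $\mathbf y\ne\mathbf 0$. Together with $h(\mathbf v^*)\le1$, this gives $\|(\mathbf A\mathbf U^*)_+^T\mathbf v^*\|_\infty=1$.

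*(b), with $n$ neurons.* By (c), the points $\sigma_jD^*\mathbf q_j$ in (9) and their average $\mathbf y$ lie in the hyperplane $\{\mathbf z:{\mathbf v^*}^T\mathbf z=D^*\}$. Lemma 1, applied to these points with $k=n-1$, gives (9) with $m^*\le n$. ∎

**Proof of Proposition 1.** Take $d=n$ and $\mathbf A=\boldsymbol\Pi$. For $I\subseteq[n]$, let $\mathbf 1_I$ be the indicator vector of $I$, so that $\|\boldsymbol\Pi\mathbf 1_I\|_2^2=|I|(n-|I|)/n$. Let $\gamma=\max_I\|\boldsymbol\Pi\mathbf 1_I\|_2$. For $\mathbf u\in\mathcal B_2$, the Cauchy–Schwarz inequality gives

$$
0\le\mathbf 1^T(\mathbf A\mathbf u)_+=\max_I\,(\boldsymbol\Pi\mathbf 1_I)^T\mathbf u\le\gamma .
$$

Equality on the right holds exactly when $\mathbf u=\boldsymbol\Pi\mathbf 1_I/\gamma$ with $|I|\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$. In that case $(\mathbf A\mathbf u)_+$ is a positive multiple of $\mathbf 1_I$.

Let $\mathcal F$ be the finite set of these outputs. It spans $\mathbb R^n$, because differences of indicators of size $\lfloor n/2\rfloor$ span $\mathbf 1^\perp$ and no such indicator lies in $\mathbf 1^\perp$. The cone generated by $\mathcal F$ therefore has nonempty interior. Choose $\mathbf y$ in this cone and outside the finitely many subspaces spanned by at most $n-1$ elements of $\mathcal F$.

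The vector $\mathbf v=\mathbf 1/\gamma$ is dual feasible. A representation of $\mathbf y$ as a nonnegative combination of $\mathcal F$ has cost $\mathbf v^T\mathbf y$, so $\mathbf v$ is dual optimal. By Theorem 1(c), every neuron with nonzero weight in an optimal network has its output in $\mathcal F$. By the choice of $\mathbf y$, there are at least $n$ such neurons. ∎

### A.3 Proofs for the results in Section 4

**Proof of Corollary 1.** Let

$$
\mathcal Q'=\{\boldsymbol\Pi(\mathbf A\mathbf u+b\mathbf 1)_+:\mathbf u\in\mathcal B_2,\ b\in\mathbb R\},
$$

and let $R$ be the largest Euclidean norm of a row of $\mathbf A$. The vector $\boldsymbol\Pi(\mathbf A\mathbf u+b\mathbf 1)_+$ equals $\mathbf 0$ for $b\le-R$ and equals $\boldsymbol\Pi\mathbf A\mathbf u$ for $b\ge R$. So $\mathcal Q'$ is a continuous image of $\mathcal B_2\times[-R,R]$ and is compact.

Constraint (4) holds for some $c$ exactly when

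$$
\sum_jw_j\boldsymbol\Pi(\mathbf A\mathbf u_j+b_j\mathbf 1)_+=\boldsymbol\Pi\mathbf y .
$$

If $\mathbf y$ is constant, no hidden neuron is needed and both values are zero. Otherwise, apply the proof of Theorem 1 to $\mathcal Q'$ and $\boldsymbol\Pi\mathbf y$ in the $(n-1)$-dimensional space $\mathbf 1^\perp$. Since $\mathbf v^T\boldsymbol\Pi=\mathbf v^T$ for $\mathbf v\in\mathbf 1^\perp$, the resulting dual is (5). This proves the claims for free $c$.

Fixing $c=0$ cannot lower the infimum. Conversely, the term $c\mathbf 1$ of an optimal network can be produced by one more neuron with $\mathbf u=\mathbf 0$, $b=1/\epsilon$ and $w=c\epsilon$. The extra cost $|c|\epsilon$ tends to zero as $\epsilon\downarrow0$, so the infimum is $D_b^*$ at every width $m\ge n$. Any optimal network with $c=0$ is thus also optimal for free $c$, and it inherits (c). ∎

**Proof of Corollary 2.** The case $\mathbf Y=\mathbf 0$ is trivial. Otherwise, give $\mathbb R^{n\times o}$ the trace inner product and apply the proof of Theorem 1 to the compact set

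$$
\{(\mathbf A\mathbf u)_+\mathbf g^T:\mathbf u\in\mathcal B_2,\ \|\mathbf g\|_2=1\}.
$$

The substitution $\mathbf w_j=w_j\mathbf g_j$ identifies the primal problems. For this set $h(\mathbf V)=\max_{\mathbf u\in\mathcal B_2}\|\mathbf V^T(\mathbf A\mathbf u)_+\|_2$, which identifies the duals. ∎
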